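\documentclass[letterpaper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[vlined,ruled]{algorithm2e}

\newcommand{\expt}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hinf}{\mathcal{H}_{\textup{inf}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\conf}{\bs{\eta}}
\newcommand{\dem}{\bs{\Phi}}
\newcommand{\est}{\hat{\bs{\Phi}}}
\newcommand{\err}{\bs{\Delta}}
\newcommand{\mean}{\tilde{\bs{\mu}}}
\newcommand{\Cov}{\tilde{\bs{\Sigma}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{An Elementary Regret Analysis of Multitask\\
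Gaussian Process Estimation and Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots that cover an environment with unknown demands must divide their
time between measuring the demands and serving them. Wei, McDonald, and
Srivastava proposed the DSMLC algorithm for the multitask version of this
problem and bounded its expected regret by $O(T^{2/3}(\log T)^3)$, using
the information gain of the squared exponential kernel. We give a
self-contained proof based on two short lemmas. One compares the regret
with the estimation error, and the other counts how often a vertex can be
sampled. The proof needs no information theory, applies to every prior
covariance, and yields the sharper bound $O(T^{2/3})$, both on average
over nonnegative demands and for each of them separately.
\end{abstract}

\section{Introduction}\label{sec:intro}

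Coverage control asks where a team of robots should stand, and how it
should share out an environment, in order to serve a spatially
distributed demand at low cost. In firefighting, for instance, each
location may need both monitoring and suppression, and robots differ in
how well they do each. When the demands are unknown, the robots have to
leave their posts to measure them. Regret quantifies the combined price
of these excursions and of acting on imperfect estimates.

For known demands, Lloyd-type algorithms are available in continuous
environments~\cite{Cortes2004}, and on graphs with
gossip~\cite{Durham2012} or one-to-base-station
communication~\cite{Patel2016}. Unknown demands are often modeled by a
Gaussian process (GP)~\cite{Todescato2017,Benevento2020}. Wei, McDonald,
and Srivastava~\cite{WMS21} combined this model with a deterministic
schedule of exploration and exploitation, of the kind used for
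multi-armed bandits~\cite{Vakili2013}. In~\cite{WMS26} they extended the
method to heterogeneous robots and a multitask GP~\cite{Bonilla2007},
under the name Deterministic Sequencing of Multitask Learning and
Coverage (DSMLC).

Their main result~\cite[Th.~7]{WMS26} bounds the expected regret of DSMLC
by $O(T^{2/3}(\log T)^3)$. Its proof starts from the information gain
bound of Srinivas et al.~\cite[Th.~5]{Srinivas2012}, which rests on the
spectral decay of the kernel. It transfers that bound to several tasks
through a Kronecker product and converts it into a bound on posterior
variance. It also uses three Lyapunov functions and a convergence result
for set-valued maps to analyze the coverage algorithm. The single-task
proof in~\cite{WMS21} also goes through information gain, and we know of
no other proof.

In this paper, we replace these tools by two observations. A vertex that
has been sampled $n$ times has posterior variance $O(1/n)$ under any
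prior, so the greedy sampling rule cannot return to it often. Also, once
no robot can lower the estimated cost by moving, no robot can lower the
true cost by more than a multiple of the estimation error.

The ingredients have precedents. For scalar Gaussian bandits, the $1/n$
variance bound appears in~\cite[Lem.~7]{SRL15}, and~\cite[Lem.~5]{SRL15}
uses the same idea to show that a greedy initialization never repeats an
arm. The corresponding rate for independent vertices is noted
in~\cite[Rem.~2]{WMS26}. The potential $\Hinf$ and the division of the
regret by phases are taken from~\cite{WMS26}, which builds
on~\cite{Patel2016}. To treat a fixed demand, we split the posterior
variance into bias and noise as in~\cite[Prop.~1]{Vakili2021}.

Our contributions are threefold. First, we prove the regret bound from
first principles. Second, the proof removes the factor $(\log T)^3$ and
the kernel assumption, and it also applies to a fixed demand. Third, we
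clarify two conventions in the formulation of~\cite[Sec.~III-A]{WMS26}:
demands are nonnegative, and ties between robots are broken. We enforce
the first in the expectation and the second in the coverage update, and
we show that the regret can be linear if either is ignored.

Section~\ref{sec:background} collects notation, and
Section~\ref{sec:problem} restates the problem.
Section~\ref{sec:coverage} analyzes the coverage algorithm, and
Section~\ref{sec:adaptive} proves the regret bound.
Section~\ref{sec:examples} examines the two conventions, and
Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

\subsection{Graph Environment}
The environment is a finite connected weighted graph $G=(V,E)$ with
shortest-path distance $d_G$. We write $[N]=\{1,\dots,N\}$. A
\emph{configuration} of $N$ robots is a vector $\conf\in V^N$, and
$\conf_{-i,v}$ is obtained from $\conf$ by moving robot $i$ to $v$. A
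\emph{covering} of a set is a list of $N$ subsets whose union is that
set. It is a \emph{partition} if the subsets are disjoint. Empty subsets
are allowed.

\subsection{Gaussian Conditioning}\label{sec:gauss}
We use the following textbook facts about jointly Gaussian vectors
$\dem$ and $\bs Y$. The posterior mean $\est=\expt[\dem\mid\bs Y]$ is an
affine function of $\bs Y$. The posterior covariance is deterministic and
equals $\expt[(\dem-\est)(\dem-\est)^\top]$. Finally, for each vector
$\bs a$, no function of $\bs Y$ estimates $\bs a^\top\dem$ with smaller
mean squared error than $\bs a^\top\est$.

\section{Problem Formulation}\label{sec:problem}

We recall the model of~\cite{WMS26}, merging the vertex and task indices
to shorten the formulas.

\subsection{Multitask Coverage}
There are $N$ robots and $M$ tasks. A \emph{job} is a pair
$x=(v,j)\in X:=V\times[M]$, and its demand is $\Phi_x\ge0$. We write
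$\dem\in\real^X$ for the vector of all demands and $\Phi(v)\in\real^M$
for its block at $v$. Robot $i$, located at $\eta_i$, serves $x$ at cost
$g_i(\eta_i,x):=f_i^j(d_G(\eta_i,v))$ per unit of demand, where the
$f_i^j$ are given increasing functions. Let $F$ be the largest of the
finitely many numbers $|g_i(\eta_i,x)|$.

One covering of $V$ for each task amounts to a single covering
$\cP=(P_1,\dots,P_N)$ of $X$. The coverage cost is
\begin{equation}\label{eq:cost}
\cH(\conf,\cP,\dem)=\sum_{i=1}^N\sum_{x\in P_i}g_i(\eta_i,x)\,\Phi_x .
\end{equation}

\begin{definition}[Centers and equitable partition]
The multitask centers $\bs c(\cP)\in V^N$ are a minimizer of
$\cH(\cdot,\cP,\dem)$. Given $\conf$, the best robot for a job $x$ is the
$i$ that minimizes $g_i(\eta_i,x)$, with ties broken by any fixed rule.
The equitable partition $\cV(\conf)$ gives each job to its best robot.
\end{definition}

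The partition $\cV(\conf)$ does not depend on the demand. Hence
$\Hinf(\conf,\dem):=\cH(\conf,\cV(\conf),\dem)$ is linear in
$\dem\in\real^X$, and $|\Hinf(\conf,\dem)|\le F\norm{\dem}_1$. For every
partition $\cP$, comparing costs job by job gives
\begin{equation}\label{eq:inf}
\cH(\conf,\cP,\dem)\ge\Hinf(\conf,\dem)\quad\text{if }\dem\ge0 .
\end{equation}

\subsection{Communication and Timing}
The robots contact a base station one at a time, and each does so at least
once in any $u$ consecutive time steps. Since $G$ is finite, collecting
$s$ samples and reporting them takes at most $\kappa(s+1)$ steps for some
constant $\kappa$. The order of contacts, the allocation of samples to
robots, and the routes play no further role.

\subsection{Multitask Estimation}

\begin{assumption}\label{ass:prior}
The prior on $\dem$ is $\mathcal N(\mean_0,\Cov_0)$. A sample at $v$
returns $\Phi(v)+\bs\epsilon$, where
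$\bs\epsilon\sim\mathcal N(\bs 0,\sigma^2I_M)$, $\sigma>0$, is
independent of $\dem$ and of the noise in other samples.
\end{assumption}

In~\cite{WMS26}, $\Cov_0$ is the Kronecker product of a squared
exponential kernel matrix and an inter-task covariance. Here it may be
any positive semidefinite matrix. We write $\Cov_v$ for the $M\times M$
posterior covariance of $\Phi(v)$ given the samples selected so far, and
we fix $\tau>0$ such that initially $\tr\Cov_v\le\tau$ for all $v$.

\subsection{Coverage Regret}

\begin{definition}[Multitask coverage regret~\cite{WMS26}]
If the team has configuration $\conf$ and covering $\cP$ at time $t$, its
regret at that time is
\[
\cR_t(\dem)=2\cH(\conf,\cP,\dem)-\cH(\bs c(\cP),\cP,\dem)
-\Hinf(\conf,\dem).
\]
\end{definition}

A job has at most $N$ holders, so in every state
\begin{equation}\label{eq:crude}
|\cR_t(\dem)|\le4NF\norm{\dem}_1 .
\end{equation}

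\section{Federated Multitask Coverage Control}\label{sec:coverage}

Algorithm~\ref{alg:FMC} is the coverage update of~\cite[Sec.~IV]{WMS26},
with ties between robots broken as in $\cV(\conf)$. We bound its regret
directly when it is run on an estimate of the demand.

\begin{algorithm}[ht]
{\footnotesize
\KwIn{estimate $\est$, and the robot $i$ now in contact}
\nl If $\min_{v}\Hinf(\conf_{-i,v},\est)<\Hinf(\conf,\est)$, move robot
$i$ to a minimizing vertex $v$\;
\nl Add to $P_i$ every job for which $i$ is the best robot. Remove from
$P_i$ every other job that is also held by another robot\;
}
\caption{Federated Multitask Coverage~\cite{WMS26}}\label{alg:FMC}
\end{algorithm}

\begin{lemma}[Regret under an estimated demand]\label{lem:coverage}
Run Algorithm~\ref{alg:FMC} with any $\est\in\real^X$, from any
configuration and covering. After $t_0:=u(|V|^N+1)$ steps, the state is
constant, $\cP=\cV(\conf)$, and
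\[
\cR_t(\dem)\le2NF\norm{\dem-\est}_1\quad\text{for every }\dem\ge0 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (Settling):}
Divide time into rounds of $u$ steps. Each move strictly lowers
$\Hinf(\cdot,\est)$, so there are fewer than $|V|^N$ moves, and one of
the first $|V|^N$ rounds has none. In that round every robot declines to
move, which means that
\begin{equation}\label{eq:local}
\Hinf(\conf,\est)\le\Hinf(\conf_{-i,v},\est)\quad\text{for all }i,v .
\end{equation}
Hence no robot moves again. By the end of that round each job is held by
its best robot, which keeps it. In the next round all other holders
release it. From then on $\cP=\cV(\conf)$.

\noindent\textbf{Step 2 (Comparison):}
Put $\bs c=\bs c(\cP)$, $\conf^i=\conf_{-i,c_i}$, and $\err=\dem-\est$.
Since $\cP=\cV(\conf)$, the regret is
$\cH(\conf,\cP,\dem)-\cH(\bs c,\cP,\dem)$. The $i$-th summand
in~\eqref{eq:cost} involves the position of robot $i$ only, so
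\begin{align*}
\cR_t(\dem)
&=\sum_{i=1}^N\big[\cH(\conf,\cP,\dem)-\cH(\conf^i,\cP,\dem)\big]\\
&\le\sum_{i=1}^N\big[\Hinf(\conf,\dem)-\Hinf(\conf^i,\dem)\big]\\
&\le\sum_{i=1}^N\big[\Hinf(\conf,\err)-\Hinf(\conf^i,\err)\big],
\end{align*}
by~\eqref{eq:inf} and then by~\eqref{eq:local} and linearity. Each term
of the last sum is at most $2F\norm{\err}_1$.
\end{proof}

\begin{remark}
The proof in~\cite{WMS26} writes the regret as $A_t^\top\dem$ and treats
it as Gaussian, although $A_t$ depends on $\dem$ through $\bs c(\cP)$.
Lemma~\ref{lem:coverage} is deterministic, so this dependence does no
harm. The lemma also allows $\est$ to have negative entries, as a
posterior mean may.
\end{remark}

\section{Adaptive Multitask Coverage Control}\label{sec:adaptive}

\subsection{The DSMLC Algorithm}
DSMLC, shown in Algorithm~\ref{alg:DSMLC}, alternates between learning
and coverage. It selects sampling locations one at a time by the greedy
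rule
\begin{equation}\label{eq:greedy}
v\in\argmax_{w\in V}\ \det\big(I_M+\sigma^{-2}\Cov_w\big).
\end{equation}
Neither this rule nor the stopping test looks at measured values. The
sampling locations of every epoch are therefore deterministic, and the
facts in Section~\ref{sec:gauss} apply. During a coverage phase, the
state of the team is that of Algorithm~\ref{alg:FMC}. In the other phases
our analysis allows any state.

\begin{algorithm}[ht]
{\footnotesize
\KwIn{$G$, the prior, $\alpha\in(0,1)$, and $\beta>1$}
\For{epoch $\ell=1,2,\dots$}{
\nl \emph{Exploration:} select vertices by~\eqref{eq:greedy} until
$\max_v\tr\Cov_v\le\alpha^\ell\tau$, and sample them\;
\nl \emph{Information propagation:} report the samples, and let
$\est_\ell$ be the posterior mean given all samples so far\;
\nl \emph{Coverage:} run Algorithm~\ref{alg:FMC} with $\est_\ell$ for
$\lceil\beta^\ell\rceil$ steps\;
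}}
\caption{DSMLC~\cite{WMS26}}\label{alg:DSMLC}
\end{algorithm}

\subsection{Analysis of the DSMLC Algorithm}

\subsubsection{Number of Samples}
The next lemma takes the place of the whole information gain
analysis~\cite[Lems.~4--6]{WMS26}.

\begin{lemma}[Samples per vertex]\label{lem:count}
In the first $\ell$ epochs, each vertex is sampled at most
$1+M+M\sigma^2/(\alpha^\ell\tau)$ times.
\end{lemma}

\begin{proof}
Suppose that $v$ is selected in one of these epochs after $n\ge1$ earlier
selections. The average of those $n$ samples estimates $\Phi(v)$ with a
centered error of covariance $(\sigma^2/n)I_M$. The posterior mean does
at least as well, so $\Cov_v\preceq(\sigma^2/n)I_M$. Since exploration
has not stopped, some $w$ has $\tr\Cov_w\ge\alpha^\ell\tau$. Put
$\delta=\alpha^\ell\tau/\sigma^2$. The inequality $\det(I+B)\ge1+\tr B$
for $B\succeq0$ and the rule~\eqref{eq:greedy} give
\begin{align*}
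1+\delta&\le\det\big(I_M+\sigma^{-2}\Cov_w\big)\\
&\le\det\big(I_M+\sigma^{-2}\Cov_v\big)\le(1+1/n)^M\le e^{M/n}.
\end{align*}
Thus $n\le M/\log(1+\delta)\le M(1+1/\delta)$.
\end{proof}

\subsubsection{An Upper Bound on the Expected Regret}
Demands are nonnegative, whereas a Gaussian prior also produces signed
vectors. The expected regret can thus be understood as an average over
the nonnegative demands, or as an average over the noise for one such
demand. We bound both. Signed vectors are discussed in
Remark~\ref{rem:signed}.

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{ass:prior} hold and let $\alpha=\beta^{-2/3}$. There
is a constant $C$ such that DSMLC satisfies the following for all
$T\ge1$.
\begin{enumerate}
\item With the expectation taken over the prior and the noise,
\[
\expt\Big[\bs 1_{\{\dem\ge0\}}\sum_{t=1}^T\cR_t(\dem)\Big]\le CT^{2/3}.
\]
\item For each fixed demand $\dem=\mean_0+\Cov_0^{1/2}\bs z\ge0$, with
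the expectation taken over the noise,
\[
\expt\Big[\sum_{t=1}^T\cR_t(\dem)\Big]
\le C\max\{1,\norm{\bs z}_2\}\,T^{2/3}.
\]
If $\Cov_0$ is invertible, every demand has this form.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ be the integer with $T<\beta^L\le\beta T$. The first $T$ steps
lie within the first $L$ epochs. Below, $C_1$ and $C_2$ do not depend on
$T$, $\dem$, or the noise.

\noindent\textbf{Step 1 (Regret of a single run):}
Call a step \emph{settled} if it belongs to a coverage phase and is not
among the first $t_0$ steps of that phase. Epoch $\ell$ has at most
$\beta^\ell$ settled steps. By Lemma~\ref{lem:count}, the first $L$
epochs use $s\in O(\alpha^{-L})$ samples, so they contain at most
$\kappa(s+L)+t_0L\le C_1\alpha^{-L}$ unsettled steps.
Apply~\eqref{eq:crude} to these and Lemma~\ref{lem:coverage} to the
settled steps. For $\dem\ge0$,
\begin{equation}\label{eq:run}
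\sum_{t=1}^T\cR_t(\dem)\le
C_2\Big(\alpha^{-L}\norm{\dem}_1
+\sum_{\ell=1}^L\beta^\ell\norm{\dem-\est_\ell}_1\Big).
\end{equation}

\noindent\textbf{Step 2 (Expectation):}
The stopping test of epoch $\ell$ gives
\begin{equation}\label{eq:mse}
\expt\norm{\dem-\est_\ell}_2^2=\sum_{v\in V}\tr\Cov_v
\le|V|\tau\alpha^\ell ,
\end{equation}
so $\expt\norm{\dem-\est_\ell}_1\le|V|\sqrt{M\tau}\,\alpha^{\ell/2}$ by
the Cauchy--Schwarz inequality. Since
$\beta^\ell\alpha^{\ell/2}=\alpha^{-\ell}$ and
$\sum_{\ell=1}^L\alpha^{-\ell}\le\alpha^{-L}/(1-\alpha)$, the right side
of~\eqref{eq:run}, which is nonnegative, has expectation
$O(\alpha^{-L})$. As $\alpha^{-L}\le(\beta T)^{2/3}$, the first statement
follows.

\noindent\textbf{Step 3 (Fixed demand):}
The posterior mean is affine in the samples, so
$\dem-\est_\ell=A\bs z+\bs\xi$, where $A$ is a deterministic matrix and
$\bs\xi$ is a centered function of the noise alone. The prior corresponds
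to $\bs z\sim\mathcal N(\bs 0,I)$, so~\eqref{eq:mse} says that
$\tr(A^\top A)+\expt\norm{\bs\xi}_2^2\le|V|\tau\alpha^\ell$. For fixed
$\bs z$, the mean squared error is therefore
\[
\norm{A\bs z}_2^2+\expt\norm{\bs\xi}_2^2
\le\max\{1,\norm{\bs z}_2^2\}\,|V|\tau\alpha^\ell .
\]
Also $\norm{\dem}_1\in O(\max\{1,\norm{\bs z}_2\})$. Repeating Step~2
with these bounds proves the second statement.
\end{proof}

\begin{remark}[Dependence on the environment]
The constant $C$ depends on $|V|$ and on the settling time $t_0$. The
constant in~\cite[Th.~7]{WMS26} likewise depends on $|V|$ and on the
convergence time of the coverage algorithm. Information gain does give a
variance bound that is free of $|V|$~\cite[Rem.~2]{WMS26}, which can
improve on Lemma~\ref{lem:count} for fine grids and short horizons. We
neither use nor recover that bound.
\end{remark}

\begin{remark}[Signed demands]\label{rem:signed}
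We used $\dem\ge0$ only through~\eqref{eq:inf}. It can be traded for the
premise of the proof in~\cite{WMS26}, namely that the settled $\conf$
minimizes $\cH(\cdot,\cP,\est)$. Under that premise, for $\dem$ of any
sign,
\[
\cR_t(\dem)\le\cH(\conf,\cP,\err)-\cH(\bs c,\cP,\err)
\le2F\norm{\err}_1 ,
\]
and Theorem~\ref{thm:regret} holds with no indicator and no sign
restriction. With neither hypothesis, \eqref{eq:inf} fails by at most
$2F\norm{\dem^-}_1$, where $\dem^-$ is the negative part of $\dem$. The
same proof then gives
\[
\expt\Big[\sum_{t=1}^T\cR_t(\dem)\Big]
\le CT^{2/3}+2NFT\,\expt\norm{\dem^-}_1 .
\]
The first example below shows that a linear term is unavoidable in this
generality.
\end{remark}

\section{Study of the Two Conventions}\label{sec:examples}

The following examples are not needed for the proof. They show that any
sublinear regret bound for DSMLC, including~\cite[Th.~7]{WMS26}, has to
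be read with conventions on signs and ties. Both have $M=1$.

\smallskip\noindent\textbf{Negative Demands:}
Let $G$ have two vertices joined by an edge of length one, and let $N=2$,
$f_1^1(d)=3d$, and $f_2^1(d)=1+d$. There are no ties, and robot~1 is best
exactly at its own vertex. At every settled step we thus have
$P_1=\{\eta_1\}$ and
\[
\cR_t(\dem)=\cH(\conf,\cP,\dem)-\min_{\bs c}\cH(\bs c,\cP,\dem)\ge0 .
\]
Moving robot~1 to the other vertex changes $\cH(\cdot,\cP,\dem)$ by
$3\Phi(\eta_1)$, so $\cR_t(\dem)\ge3$ if both demands are at most $-1$.
This event has probability $p>0$ under any nondegenerate Gaussian prior,
including a squared exponential one. Only $O(T^{2/3})$ of the first $T$
steps are unsettled, and~\eqref{eq:crude} applies to them. The regret
averaged over all signed vectors is therefore at least
$3pT-O(T^{2/3})$.

\smallskip\noindent\textbf{Unbroken Ties:}
As written in the text of~\cite[Sec.~IV]{WMS26}, the update lets a robot
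acquire a job only if it is strictly cheaper than all other robots, and
otherwise makes it release the job if the job is shared. Without ties
this is Algorithm~\ref{alg:FMC}. Now take a single vertex with demand
$\Phi>0$, let $f_1^1(d)=f_2^1(d)=d$ and $f_3^1(d)=1+d$, and let robot~3
alone hold the job. Neither of the cheaper robots ever acquires it, and
$\cR_t=\Phi$ for all $t$.

This is the only way in which the strict update can fail. In the first
round without moves, a tied job is acquired by nobody and is left with a
single permanent holder. The state is thus still constant after $t_0$
steps. Provided that these holders have minimal cost, as is always the
case for $N\le2$, our proof applies to the strict update unchanged.

\section{Conclusions and Future Directions}\label{sec:conclusions}

We derived the regret bound for DSMLC from a deterministic comparison of
regret with estimation error and a count of the samples at each vertex.
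The argument gives the rate $T^{2/3}$ without logarithmic factors for
every Gaussian prior.

Our bound on the settling time is exponential in the number of robots,
and it would be useful to know when it can be made polynomial. It also
remains to find an equally direct analysis for continuous environments,
where neither the configurations nor the sampling locations can be
counted.

\end{document}
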